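\documentclass{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}[lemma]{Proposition}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\newcommand{\E}{\mathbb E}

\begin{document}

\title{A Short Proof of the Loss Formulas for Posterior Mean Ranking}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Units measured with unequal precision are often ranked by posterior mean,
and the result depends on the prior. Kenney, He and Gu (2016) gave
small-variance approximations for the expected loss under the true prior,
and for the additional loss under a wrong prior or under ranking by point
estimates. Their derivation is a formal calculation with Taylor expansions
and truncated normal moments. In this paper, we give a shorter proof, which
also controls the errors. The first formula follows from the
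Cauchy--Schwarz inequality and Fatou's lemma, with no approximation of the
posterior mean. The other two follow from one estimate, which says that
curves of equal rank are nearly straight. All three formulas are obtained as
limits, with no restriction on the relative size of the variances and no
moment assumptions. We also show that the formula for a wrong prior needs
some regularity condition on the tails.
\end{abstract}

\subsection*{keywords}
Posterior mean ranking; misspecified prior; small-variance asymptotics

\section{Introduction}

Suppose we must decide which of two units has the larger true value, given
a noisy measurement of each, and that a wrong decision costs the difference
between the two values. Selection problems of this kind go back to Bechhofer
(1954). When the distribution of true values is known, the best decision is
to choose the larger posterior mean (Gupta and Hsiao, 1983). Usually that
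distribution has to be guessed, so we would like to know how much of the
loss is unavoidable and how much is due to the guess.

A simple picture shows the form of the answer. If the threshold for
preferring one unit is misplaced by $b$, we make a mistake when the gap $t$
between the units lies between $0$ and $b$, and we then pay $|t|$. If the
gap has nearly constant density, the expected cost is that density times
$b^2/2$, the area of a triangle. Measurement error misplaces the threshold
by a random amount, and a wrong prior misplaces it systematically.

Kenney, He and Gu (2016, Proposition~2.1), whom we abbreviate as KHG, found
the leading terms of both costs, following simulation work by He (2016).
Theirs is the only derivation of these formulas that we know. Kenney (2019)
studied consistency of rankings under misspecified priors, and showed that
very light tails can destroy it. Coey and Hung (2022) bounded the regret of
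empirical Bayes selection by the square of the error in the prior, for
variances bounded away from zero. These two papers concern consistency and
rates, whereas the formulas of KHG give exact leading constants.

The aim of this paper is to prove those formulas as simply as possible. For
the unavoidable loss, KHG approximate the posterior mean, expand the prior,
evaluate six Gaussian integrals, and then discard all but one of the
resulting terms. We replace this whole calculation by two inequalities. For
the additional loss, we keep their idea of conditioning on the data and
integrating over a triangle, but we use the true posterior mean as the
variable of integration. The cost is then exactly linear, and their separate
approximations of the posterior mean, the threshold and the marginal density
reduce to one lemma. The lemma uses the standard devices of exponential
tilting and Laplace approximation, starting from the fact, noted by KHG,
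that an improper exponential prior has an exactly normal posterior. No
result from the papers above is assumed.

Formally, $\theta_1$ and $\theta_2$ are drawn from a density $\pi$, and we
observe $x_i=\theta_i+e_i$, where $e_i$ is normal with mean $0$ and known
variance $v_i=\sigma_i^2>0$. The variables $\theta_1,\theta_2,e_1,e_2$ are
independent. In the terminology of KHG, $\pi$ is the {\em true prior}, and
the density $\hat\pi$ used to compute posterior means is the {\em estimating
prior}. Hats denote quantities computed from $\hat\pi$. We write $\phi_v$
for the $N(0,v)$ density, and $\phi=\phi_1$.

Section~\ref{Theory} states the loss formulas, and Section~\ref{Shapes}
states the lemma on curves of equal rank. Section~\ref{NP} records a short
route to the other theoretical conclusion of KHG, on non-parametric priors,
and Section~\ref{Conclusions} concludes. The proofs are in the appendices.

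\section{Theory}\label{Theory}

\subsection{Posterior Mean for a given Prior}

Let $m(x,v)$ be the posterior mean for an observation $x$ with variance $v$.
The posterior density is proportional to $\pi(\theta)\phi_v(x-\theta)$, so
$m$ is smooth for $v>0$. Differentiation under the integral sign gives the
standard identities (for the first, compare Efron, 2011)
\begin{equation}\label{derivs}
m_x=\frac{\Var(\theta\mid x)}{v}>0,\qquad
m_v=\frac{\Cov\left(\theta,(\theta-x)^2\mid x\right)}{2v^2}.
\end{equation}
For small $v$, the prior acts through $\lambda=-\pi'/\pi$. We call a density
{\em regular} on an open interval $U$ if it is positive and differentiable
on $U$, and $\lambda$ is uniformly continuous on $U$. Nothing is required
outside $U$. Uniform continuity on an interval gives, for each
$\epsilon>0$, a constant $C_\epsilon$ such that
\begin{equation}\label{UC}
|\lambda(y)-\lambda(y')|\leqslant\epsilon+C_\epsilon|y-y'|
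\qquad(y,y'\in U).
\end{equation}

\subsection{Loss from misranking a pair}

The loss is $|\theta_1-\theta_2|$ if the pair is misranked, and $0$
otherwise. Let $L$, $\hat L$ and $L_0$ be the losses from ranking by
$m(x_i,v_i)$, by $\hat m(x_i,v_i)$ and by $x_i$ respectively. Given the
data, the two possible rankings have expected losses
$\E[(\theta_1-\theta_2)^\pm\mid x_1,x_2]$, whose difference is
$m(x_1,v_1)-m(x_2,v_2)$. Hence
\begin{equation}\label{Bayes}
\E[L\mid x_1,x_2]=\min_\pm\E[(\theta_1-\theta_2)^\pm\mid x_1,x_2],
\end{equation}
and reversing the true posterior mean ranking costs exactly
$|m(x_1,v_1)-m(x_2,v_2)|$ more. In particular,
$\E L\leqslant\E L_0\leqslant\E|e_1-e_2|<\infty$.

In their proof, KHG count the additional loss on the event $x_1>a$. We allow
any interval $I$, so their formulas are the case $I=(a,\infty)$ of the
following proposition (proof in Appendix~\ref{AppLoss}).

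\begin{proposition}\label{Main}
Let $\sigma_1,\sigma_2\to0$ in any manner, with $\sigma_1\neq\sigma_2$ in
(ii) and (iii). Let $I$ be an interval whose closure lies in an open
interval $U$. The following limits hold in $[0,\infty]$.
\begin{enumerate}
\renewcommand\labelenumi{(\roman{enumi})}
\item If $\pi$ is continuous almost everywhere, then
$$\frac{\E L}{\sigma_1^2+\sigma_2^2}\longrightarrow
\frac12\int\pi(x)^2\,dx=\frac12\E\,\pi(\theta_1),$$
and the left-hand side never exceeds its limit.
\item If $\pi$ and $\hat\pi$ are regular on $U$, then
$$\frac{\E[(\hat L-L)1_{\{x_1\in I\}}]}{(\sigma_1^2-\sigma_2^2)^2}
\longrightarrow
\frac12\int_I\pi(x)^2\bigl(\lambda(x)-\hat\lambda(x)\bigr)^2\,dx.$$
\item If $\pi$ is regular on $U$, then
$$\frac{\E[(L_0-L)1_{\{x_1\in I\}}]}{(\sigma_1^2-\sigma_2^2)^2}
\longrightarrow\frac12\int_I\pi'(x)^2\,dx.$$
\end{enumerate}
\end{proposition}

When $\sigma_1=\sigma_2$, all three rankings coincide by \eqref{derivs}, so
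the additional losses are exactly zero, as the formulas predict.

KHG state these formulas as approximations, and leave the conditions on the
priors implicit. For bounded $I$, our conditions ask only that the densities
be positive and continuously differentiable near the closure of $I$. For
$I=(a,\infty)$, they cover the normal, exponential and Pareto priors studied
by KHG, for which $\lambda(x)$ is respectively linear, constant and a
multiple of $1/x$. All pairs of these priors, all parameter values and all
cutoffs interior to both supports are allowed. This includes true priors
with infinite mean, and pairs for which the integral in (ii) diverges. Some
condition at infinity is unavoidable. Appendix~\ref{AppExample} gives smooth
positive densities for which the integral in (ii) is finite, but the
additional loss is infinite for arbitrarily small variances.

\section{Straightness of ranking thresholds}\label{Shapes}

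Henderson and Newton (2016) compare ranking methods through their curves of
equal rank, which KHG call {\em isotaxes}. We write the isotaxis on which
the posterior mean equals $\mu$ as $x=X(\mu,v)$. It is unique where it
exists, because $m_x>0$. For normal priors and improper exponential priors,
it is exactly the line $x=\mu+v\lambda(\mu)$. The next lemma, proved in
Appendix~\ref{AppLemma}, says that every regular prior behaves in almost the
same way. Let $g_v$ be the density of $m(x,v)$ when $x$ has its marginal
distribution.

\begin{lemma}\label{Straight}
Let $\pi$ be regular on $U$, and let $J\subset U$ be a closed interval,
possibly unbounded. For small $v$, $X(\mu,v)$ exists for all $\mu\in J$, and
as $v\to0$, uniformly on $J$,
$$X=\mu+v\bigl(\lambda(\mu)+o(1)\bigr),\qquad
X_\mu=1+o(1),\qquad X_v=\lambda(\mu)+o(1).$$
Moreover, $\pi$ is bounded on $J$, $g_v\leqslant2\pi$ on $J$ for small $v$,
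and $g_v\to\pi$ uniformly on bounded subsets of $J$.
\end{lemma}

This explains part (ii) of the proposition. The true and estimated isotaxes
through $(x_1,v_1)$ have slopes close to $\lambda$ and $\hat\lambda$. At
variance $v_2$ they are therefore about $(v_2-v_1)(\hat\lambda-\lambda)$
apart, and this is the base of the triangle.

\section{Non-parametric Prior}\label{NP}

KHG also show, by two lemmas, that under the non-parametric maximum
likelihood prior for $n$ observations, a posterior mean differs from its
observation by at most
$$\sigma\left(\sqrt{2\log n+1}+
\sqrt{2\log\left(\frac{n}{1-e^{-1/2}}-1\right)}\right).$$
A smaller bound follows from two known ideas: the first-order condition for
a mixture likelihood (Lindsay, 1983), and an application of Jensen's
inequality used for equal variances by Jiang and Zhang (2009). We include
the argument in Appendix~\ref{AppNP} for completeness, and claim no novelty
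for it.

\begin{lemma}\label{NPLemma}
Suppose the distribution $G$ maximises
$\prod_{j=1}^n\int\phi_{v_j}(x_j-\theta)\,dG(\theta)$. Then the posterior
means under $G$ satisfy $|\hat\theta_i-x_i|\leqslant\sigma_i\sqrt{2\log n}$
for every $i$.
\end{lemma}

\section{Conclusions and Future Work}\label{Conclusions}

We have seen that the optimal expected loss can be found without calculating
the optimal rule, and that the approximation of KHG is an upper bound for it
at all variances. The additional loss from a wrong prior is determined by
the difference in slope between two nearly straight isotaxes.

Uniform continuity of $\lambda$ and $\hat\lambda$ is a sufficient condition,
and we do not claim that it is the weakest one. For example, for a density
proportional to $e^{-\theta^4}$, our parts (ii) and (iii) apply on bounded
intervals only. It would be interesting to know exactly which pairs of
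priors satisfy the formulas on a half-line.

\section*{References}
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}
\setlength{\itemsep}{0pt}}
\item Bechhofer, R.~E. (1954). A single-sample multiple decision procedure
for ranking means of normal populations with known variances. {\em Ann.
Math. Statist.} 25, 16--39.
\item Coey, D. and Hung, K. (2022). Empirical Bayes selection for value
maximization. arXiv:2210.03905.
\item Efron, B. (2011). Tweedie's formula and selection bias. {\em J. Amer.
Statist. Assoc.} 106, 1602--1614.
\item Gupta, S.~S. and Hsiao, P. (1983). Empirical Bayes rules for selecting
good populations. {\em J. Statist. Plann. Inference} 8, 87--101.
\item He, H. (2016). {\em Robust Ranking and Selection with Heavy-tail
Priors and its Applications in Market Basket Analysis}. MSc thesis,
Dalhousie University.
\item Henderson, N.~C. and Newton, M.~A. (2016). Making the cut: improved
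ranking and selection for large-scale inference. {\em J. R. Stat. Soc. B}
78, 781--804.
\item Jiang, W. and Zhang, C.-H. (2009). General maximum likelihood
empirical Bayes estimation of normal means. {\em Ann. Statist.} 37,
1647--1684.
\item Kenney, T. (2019). Consistency of ranking estimators.
arXiv:1909.00747.
\item Kenney, T., He, H. and Gu, H. (2016). Prior distributions for ranking
problems. arXiv:1610.08779.
\item Lindsay, B.~G. (1983). The geometry of mixture likelihoods: a general
theory. {\em Ann. Statist.} 11, 86--94.
\end{list}

\appendix

\section{Proof of the Loss Formulas}\label{AppLoss}

\subsection{Optimal expected loss}

\begin{proof}[Proof of Proposition~\ref{Main}(i)]
Put $s=\sqrt{v_1+v_2}$. Using independent standard normal variables $Z$ and
$W$, realise the errors as $e_1=(v_1Z+\sigma_1\sigma_2W)/s$ and
$e_2=(-v_2Z+\sigma_1\sigma_2W)/s$. Then $e_1-e_2=sZ$, and both errors tend
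to zero with $s$.

By Cauchy--Schwarz, the density $\int\pi(x)\pi(x-t)\,dx$ of
$\theta_1-\theta_2$ is at most $\int\pi^2$. The point estimates misrank the
pair only when $\theta_1-\theta_2$ lies between $0$ and $-sZ$, so
$$\E L\leqslant\E L_0\leqslant
\left(\int\pi^2\right)\E\int_0^{s|Z|}t\,dt=\frac{s^2}{2}\int\pi^2.$$
For the lower bound, integrate \eqref{Bayes} against the density of the
data, and substitute $\theta_i=x_i-e_i$, $x_1=x$ and $x_2=x-su$:
$$\frac{\E L}{s^2}=\iint\min_\pm
\E\left[(u-Z)^\pm\,\pi(x-e_1)\,\pi(x-su-e_2)\right]du\,dx.$$
At a continuity point $x$, the product of the two densities tends to
$\pi(x)^2$. Also $\min_\pm\E(u-Z)^\pm=\E(Z-|u|)^+$ by symmetry. Fatou's
lemma, applied to the expectation and then to the double integral, gives
\[
\liminf\frac{\E L}{s^2}\geqslant\int\pi^2\cdot\int\E(Z-|u|)^+\,du
=\int\pi^2\cdot\E[(Z^+)^2]=\frac12\int\pi^2.\qedhere
\]
\end{proof}

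\subsection{Isotaxes}\label{AppLemma}

\begin{proof}[Proof of Lemma~\ref{Straight}]
Put $\sigma=\sqrt v$. All estimates are uniform in $\mu\in J$. The function
$h(t)=e^{\lambda(\mu)t}\pi(\mu+t)/\pi(\mu)$ compares the prior with an
exponential. The one estimate we need is
\begin{equation}\label{tilt}
\int|h(\sigma z)-1|\,e^{-z^2/4}\,dz=o(\sigma).
\end{equation}
Write $t=\sigma z$. Where $\mu+t\in U$, integrating \eqref{UC} gives
$|\log h(t)|\leqslant\epsilon|t|+C_\epsilon t^2$. Since
$|e^y-1|\leqslant|y|e^{|y|}$, this region contributes at most an absolute
constant times $\epsilon\sigma+C_\epsilon v$ for small $v$, and $\epsilon$
is arbitrary. Where $\mu+t\notin U$, an endpoint of $U$ lies between $\mu$
and $\mu+t$, so $|t|\geqslant\eta(1+|\mu|)$ for a fixed $\eta>0$. By
\eqref{UC}, $\lambda(\mu)=O(1+|\mu|)$ and $\log\pi(\mu)=O(1+\mu^2)$, so here
$h(t)\leqslant e^{Ct^2}\pi(\mu+t)$. As $\int\pi=1$ and $|t|\geqslant\eta$,
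the weight $e^{-t^2/4v}$ makes this contribution exponentially small in
$1/v$. This proves \eqref{tilt}.

Now take $x=\mu+v\ell$, where $\ell=\lambda(\mu)+c$ and $|c|\leqslant1$, and
put $\theta=\mu+\sigma z$. Then
\begin{equation}\label{joint}
\pi(\theta)\phi_v(x-\theta)\,d\theta
=\pi(\mu)e^{-v\ell^2/2}\;h(\sigma z)\,e^{c\sigma z}\phi(z)\,dz.
\end{equation}
By \eqref{tilt}, the first three posterior moments of $z$ are within
$o(\sigma)$ of those of $N(c\sigma,1)$, uniformly in $c$. Thus
$m(x,v)=\mu+v(c+o(1))$, which by continuity equals $\mu$ for some $c=o(1)$.
For this $c$ we have $x=X(\mu,v)$, and the posterior moments are $\E z=0$,
$\E z^2=1+o(1)$ and $\E z^3=o(\sigma)$. Implicit differentiation and
\eqref{derivs} give
$$X_\mu=\frac1{m_x}=\frac1{\E z^2}=1+o(1),\qquad
X_v=-\frac{m_v}{m_x}=\ell-\frac{\E z^3}{2\sigma\,\E z^2}
=\lambda(\mu)+o(1).$$
Integrating \eqref{joint} and multiplying by $X_\mu$ gives
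$g_v(\mu)=(1+o(1))\pi(\mu)e^{-v\ell^2/2}$, which proves both claims about
$g_v$. Finally, $h\geqslant\frac12$ on a fixed interval $[-t_0,t_0]$. On the
half where $\lambda(\mu)t\leqslant0$ we get $\pi(\mu+t)\geqslant\pi(\mu)/2$,
so $\pi(\mu)\leqslant2/t_0$.
\end{proof}

\subsection{Additional loss}

\begin{proof}[Proof of Proposition~\ref{Main}(ii) and (iii)]
(ii) Put $d=v_2-v_1$, $\delta=\hat\lambda-\lambda$ and $w=1+|\delta|$.
Enlarge $I$ slightly at each finite endpoint to a closed interval
$J\subset U$, and apply Lemma~\ref{Straight} to both priors. For $x_1\in I$,
define $\mu$, $\hat\mu$ and $\nu$ by
$$X(\mu,v_1)=x_1=\hat X(\hat\mu,v_1),\qquad X(\nu,v_2)=\hat X(\hat\mu,v_2).$$
Both $X(y,v)$ and $\hat X(y,v)$ equal $y+o(1+|y|)$ uniformly on $J$. So for
small variances, the intermediate value theorem provides all three numbers
in $J$, for every $x_1\in I$. The $o$-terms below are uniform in $x_1$.

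{\em The triangle.} Let $t=m(x_2,v_2)$. The true prior puts the second unit
first when $t>\mu$, and the estimating prior does so when $t>\nu$. They
disagree when $t$ is between $\mu$ and $\nu$, at a cost of $|t-\mu|$. Hence,
exactly,
\begin{equation}\label{triangle}
\E[(\hat L-L)1_{\{x_1\in I\}}]
=\int_{m(I,v_1)}g_{v_1}(\mu)\int_\mu^\nu(t-\mu)\,g_{v_2}(t)\,dt\,d\mu.
\end{equation}

{\em Its base.} Let $k=\hat\lambda(\hat\mu)-\lambda(\mu)$. The gap
$\hat X(\hat\mu,v)-X(\mu,v)$ vanishes at $v=v_1$ and has derivative $k+o(1)$
in $v$. Evaluating it as $v\downarrow0$ and at $v=v_2$, and using
$X_\mu=1+o(1)$, we get
$$\hat\mu-\mu=-v_1(k+o(1)),\qquad(1+o(1))(\nu-\mu)=d\,(k+o(1)).$$
The first equation and \eqref{UC} for $\hat\lambda$ show that
$k-\delta(\mu)=\hat\lambda(\hat\mu)-\hat\lambda(\mu)$ is $o(1+|k|)$, and
hence $o(w(\mu))$. The second then becomes
\begin{equation}\label{base}
\nu-\mu=d\,\bigl(\delta(\mu)+o(w(\mu))\bigr).
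\end{equation}
On bounded subsets of $J$, $g_{v_i}\to\pi$ and $X(\mu,v_1)\to\mu$ uniformly.
So for each $K\geqslant1$, the part of \eqref{triangle} with
$|\mu|\leqslant K$, divided by $d^2$, tends to
$\frac12\int_{I\cap[-K,K]}\pi^2\delta^2$. The remaining part is
non-negative, so we are done if $I$ is bounded or if
$\int_I\pi^2\delta^2=\infty$.

{\em The tail.} Otherwise $\int_J\pi^2w^2<\infty$, since $\pi$ is a density
bounded on $J$ and $J\setminus I$ is bounded. Take the variances small,
$|\mu|>K$, and $t$ between $\mu$ and $\nu$. By \eqref{base},
$|t-\mu|\leqslant2|d|w(\mu)$. Since $w$ also satisfies \eqref{UC}, this
implies $|t|>K/2$ and $w(t)\geqslant w(\mu)/2$, so
$|t-\mu|\leqslant4|d|\min(w(\mu),w(t))$. Now use
$g_{v_1}(\mu)g_{v_2}(t)\leqslant2\pi(\mu)^2+2\pi(t)^2$, and integrate the
first term over $t$ and the second over $\mu$. The part of \eqref{triangle}
with $|\mu|>K$ is at most
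$$64\,d^2\int_{J\cap\{|y|>K/2\}}\pi(y)^2w(y)^2\,dy.$$
Letting $K\to\infty$ proves (ii).

(iii) Ranking by point estimates has isotaxes $\hat X(\mu,v)=\mu$, which
satisfy the three expansions of Lemma~\ref{Straight} exactly, with
$\hat\lambda=0$. The proof of (ii) therefore applies unchanged, and
$\pi^2\lambda^2=(\pi')^2$.
\end{proof}

\section{Non-Parametric Prior}\label{AppNP}

\begin{proof}[Proof of Lemma~\ref{NPLemma}]
Let $f_j=\int\phi_{v_j}(x_j-\theta)\,dG(\theta)$. Mixing $G$ with a small
point mass at $x_i$ cannot increase the likelihood. Differentiating in the
mixing weight gives $\sum_j\phi_{v_j}(x_j-x_i)/f_j\leqslant n$. Keeping only
the term $j=i$, and applying Jensen's inequality to the posterior, we get
\[
e^{(\hat\theta_i-x_i)^2/2v_i}\leqslant
\frac1{f_i}\int e^{(\theta-x_i)^2/2v_i}\phi_{v_i}(x_i-\theta)\,dG(\theta)
=\frac{\phi_{v_i}(0)}{f_i}\leqslant n.\qedhere
\]
\end{proof}

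\section{The Need for a Tail Condition}\label{AppExample}

This example is not used in the proofs. It shows that smoothness and
positivity alone do not give Proposition~\ref{Main}(ii) on a half-line. Let
$\psi$ be smooth, with $0\leqslant\psi\leqslant1$, equal to $1$ on $[-1,1]$
and to $0$ outside $(-2,2)$. Let $c$ range over the numbers $4^n$ and
$4^n+2^n$ for $n\geqslant3$. Take $\pi$ and $\hat\pi$ proportional to
$$p(\theta)=\phi(\theta)+\sum_c c^{-1/4}\psi(2(\theta-c)),\qquad
\hat p(\theta)=p(\theta)\exp\Bigl(-\sum_c c^2\psi(\theta-c)\Bigr).$$
Then $\hat\lambda-\lambda=\sum_c c^2\psi'(\theta-c)$ is non-zero only where
$p=\phi$. Hence $\int\pi^2(\lambda-\hat\lambda)^2$ is at most a constant
times $\sum_c c^4\phi(c-2)^2$, which is finite.

On the other hand, $\hat p\leqslant\phi$ everywhere, because
$2e^{-c^2}\leqslant\phi(c+1)$, and $\hat p=\phi$ outside the intervals
$[c-2,c+2]$. Fix any $0<v_2<v_1<1$, and consider the disjoint events
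$$A_n=\{|\theta_1-4^n-2^n|\leqslant1,\ |\theta_2-4^n|\leqslant1,\
|e_1|\leqslant1,\ |e_2|\leqslant1\}.$$
The probability of $A_n$ is at least a positive constant times $2^{-n}$. The
posterior under $\hat\pi$ is $N(x_i/(1+v_i),v_i/(1+v_i))$ reweighted by
$\hat p/\phi$. On $A_n$, the distance from $x_i/(1+v_i)$ to the nearest $c$
tends to infinity, so $\hat m(x_i,v_i)=x_i/(1+v_i)+o(1)$ as $n\to\infty$.
For large $n$ the second unit is therefore ranked first, with loss at least
$2^n-2$. Summing over $n$ gives $\E[\hat L\,1_{\{x_1>a\}}]=\infty$ for every
$a$, while $\E L<\infty$.

\end{document}
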